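\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\LN}{\mathcal{L}_N}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\eps}{\varepsilon}

\title{\bf A Short Convergence Proof\\ for Exact Gauss-Newton Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Korbit, Adeoye, Bemporad and Zanon that the loss gradient of the Exact Gauss-Newton (EGN) method tends to zero in expectation. The original argument covers an iterate chosen at random. The proofs we know that reach the last iterate use extra smoothness, a contradiction built on interlaced subsequences, or martingale convergence. We replace these tools with one telescoping sum of squared gradient norms. It shows that the expected \emph{supremum} of the squared gradient norm over all iterations after $T$ tends to zero, so mean-square and almost sure convergence follow together. The original $\mathcal{O}(T^{a-1})$ rate for the random iterate, with learning rates of order $t^{-a}$, is retained.
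\end{abstract}

\section{Introduction}

Stochastic second-order methods train a model by multiplying a mini-batch gradient by an approximate inverse Hessian. The Exact Gauss-Newton (EGN) method of Korbit et al.~\cite{egn} uses the damped Gauss-Newton matrix of the same mini-batch and solves the resulting linear system exactly. Their main theorem~\cite[Theorem~5.6]{egn} concerns a smooth non-convex loss $\LN$, fixed damping, and learning rates $\alpha_t=\alpha_0(t+1)^{-a}$ with $\frac12<a<1$. It asserts that the gradient tends to zero in expectation.

This assertion has two readings. The argument in~\cite{egn} addresses the \emph{random-iterate} statement $\EE\|\nabla\LN(\bb z_T)\|^2\to0$, where $\bb z_T$ is drawn uniformly from the first $T$ iterates. The wording of the theorem suggests the stronger \emph{last-iterate} statement $\EE\|\nabla\LN(\w_T)\|^2\to0$, which concerns the point that the algorithm returns. We prove both.

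The idea is as follows. The usual descent estimate shows that $\sum_t\alpha_t\|\nabla\LN(\w_t)\|^2$ has finite mean. Hence the gradient norm, whatever its present value, will later be at most $\eps$. Its present square is therefore at most $\eps^2$ plus all the future drops that start above level $\eps$. Above that level the noise is at most a fixed multiple of the gradient. So, in expectation, each drop is at most a fixed multiple of a term of the same convergent series.

This note offers the following.
\begin{itemize}
\item We prove the theorem with two telescoping sums. The first, for the loss, is classical. The second, for the gradient, is our simplification.
\item The same computation gives almost sure convergence, and it needs no cap on $\alpha_0$.
\item We show by example that the alignment assumption used in the original proof cannot be omitted.
\end{itemize}

\section{Related Work}

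Non-convex analyses of stochastic gradient methods commonly start by summing a descent inequality; see Ghadimi and Lan~\cite{gl} and Bottou et al.~\cite[Theorem~4.10]{bcn}. Wang et al.~\cite[Theorem~2.3]{wang} obtain the rate $\mathcal{O}(T^{a-1})$ in this way for quasi-Newton methods, and~\cite{egn} takes the same route. Our Lemma~\ref{lem:sum} is this classical step, and we claim no novelty for it. Proofs differ in how they pass from it to the last iterate, as Table~\ref{tab:survey} shows.

\begin{table}[ht]
\centering\small
\caption{Routes from the summed descent inequality to the last iterate. Here $G_t$ is the gradient norm at iteration $t$.}
\label{tab:survey}
\begin{tabular}{llp{5.9cm}}
\toprule
\textbf{Proof} & \textbf{Conclusion} & \textbf{Further ingredients}\\
\midrule
Bottou et al.~\cite[Cor.~4.12]{bcn} & $\EE G_t^2\to0$ & Smoothness of $\|\nabla\LN\|^2$; a second Taylor expansion\\
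Wang et al.~\cite[Thm.~2.2]{wang} & $G_t\to0$ a.s. & Bounded second moments; two index sequences; contradiction\\
Orabona~\cite{orabona} & $G_t\to0$ a.s. & Martingale convergence; a lemma on sequences\\
Li, Milzarek~\cite[Thm.~2.1(i)]{lm} & $\EE G_t\to0$ & Two index sequences; contradiction\\
This note & $\EE\sup_{s\ge t}G_s^2\to0$ & One telescoping sum\\
\bottomrule
\end{tabular}
\end{table}

Almost sure convergence of the gradient without boundedness assumptions goes back to Bertsekas and Tsitsiklis~\cite{bt}. Orabona~\cite{orabona} simplified the proof for losses that are bounded below. His combination of martingale convergence and a sequence lemma remains in use~\cite{ly,ml}. Louzi~\cite{louzi} treats biased directions, also with martingales.

The nearest predecessor of our proof is the unified theorem of Li and Milzarek~\cite{lm}, which together with Lemma~\ref{lem:sum} would already give $\EE G_t\to0$. We share with~\cite{lm,wang} the idea of following the gradient until it falls below a threshold, which~\cite{lm} credits to trust-region analysis~\cite[Theorem~6.4.6]{cgt}. We turn this idea into an inequality that holds along each trajectory and can simply be averaged. Direct estimates play a similar role for Barb\u{a}lat's lemma in deterministic continuous time~\cite{tao,fw}.

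\section{Preliminaries}

Vectors and matrices are set in bold, and $\|\cdot\|$ is the Euclidean norm or its operator norm. For a model $\Phi$ with weights $\w\in\mathbb{R}^d$, data $(\bb x_i,\bb y_i)$ and a loss $\ell$, the objective is
\[
\LN(\w)=\frac1N\sum_{i=1}^N\ell\big(\bb y_i,\Phi(\bb x_i;\w)\big).
\]
Iteration $t$ draws a mini-batch of $b$ samples. The matrix $\bb J_t$ stacks their model Jacobians at $\w_t$. The vector $\bb r_t$ and the block diagonal matrix $\bb Q_t$ collect the first and second derivatives of $\ell$ with respect to the model outputs. The mini-batch gradient is then $\bb g_t=\frac1b\bb J_t^\top\bb r_t$.

If $\nabla\LN$ is $L_1$-Lipschitz, integrating it along a segment gives
\begin{equation}\label{eq:taylor}
\LN(\w+\bb v)\le\LN(\w)+\langle\nabla\LN(\w),\bb v\rangle+\tfrac{L_1}{2}\|\bb v\|^2.
\end{equation}

\section{Algorithm}

From a fixed point $\w_0$ and with fixed damping $\lambda>0$, the iteration analyzed in~\cite{egn} is
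\begin{equation}\label{eq:egn}
\w_{t+1}=\w_t+\alpha_t\bb d_t,\qquad
\bb d_t=-\bb B_t\bb g_t,\qquad
\bb B_t=\Big(\tfrac1b\bb J_t^\top\bb Q_t\bb J_t+\lambda\bb I\Big)^{-1}.
\end{equation}
EGN evaluates $\bb d_t$ through a smaller linear system, but this plays no part in the analysis. The learning rates are
\begin{equation}\label{eq:rates}
\alpha_t=\frac{\alpha_0}{(t+1)^a},\qquad \alpha_0>0,\quad \tfrac12<a<1,
\end{equation}
so that $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

\section{Convergence Analysis}

Write $G_t=\|\nabla\LN(\w_t)\|$ and $\EE_t=\EE[\,\cdot\mid\w_t]$. Each assumption below is implied by the one with the same number in~\cite{egn}.

\begin{assumption}\label{a:smooth}
The infimum $\LN^*$ of $\LN$ is finite, and $\nabla\LN$ is $L_1$-Lipschitz for some $L_1>0$.
\end{assumption}

\begin{assumption}\label{a:noise}
For some $\sigma_b\ge0$ and all $t$, we have $\EE_t\bb g_t=\nabla\LN(\w_t)$ and $\EE_t\|\bb g_t-\nabla\LN(\w_t)\|^2\le\sigma_b^2$.
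\end{assumption}

\begin{assumption}\label{a:gn}
For all $t$, we have $0\preceq\bb Q_t\preceq\bar\kappa\bb I$ and $\|\bb J_t\|\le\bar\sigma$.
\end{assumption}

\begin{assumption}\label{a:align}
For all $t$, we have $\EE_t\langle\nabla\LN(\w_t),\bb B_t\bb g_t\rangle\ge\frac{3}{5\lambda}G_t^2$.
\end{assumption}

In~\cite{egn} each sample gradient is unbiased with variance at most $\sigma_g^2$. This gives Assumption~\ref{a:noise} with $\sigma_b^2=\sigma_g^2/b$ for independent samples, and with $\sigma_b=\sigma_g$ in any case, by convexity.

The original Assumption~5.4 asks for the lower bound $\mu K G_t\|\EE_t\bb g_t\|$, where $K=3(b\lambda+\bar\kappa\bar\sigma^2)/(5b\lambda)$, for every random matrix $\succeq\mu\bb I$. We need it only for the matrix $\bb B_t$ in~\eqref{eq:egn}. There Assumption~\ref{a:gn} allows $\mu=b/(b\lambda+\bar\kappa\bar\sigma^2)$, so $\mu K=3/(5\lambda)$. The formal statements in~\cite{egn} list only the first three assumptions, but the proof invokes the fourth and the text after it says that it is needed. Appendix~\ref{apx} confirms that the theorem is false without it.

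Since $\|\bb B_t\|\le1/\lambda$, and a second moment is the squared mean plus the variance,
\begin{equation}\label{eq:moment}
\EE_t\|\bb d_t\|^2\le(G_t^2+\sigma_b^2)/\lambda^2.
\end{equation}
As $G_t\le G_0+L_1\|\w_t-\w_0\|$, induction gives $\EE\|\w_t\|^2<\infty$. Thus $G_t^2$, $\|\bb d_t\|^2$ and $\LN(\w_t)$ are integrable for every $t$.

We first telescope the loss.

\begin{lemma}\label{lem:sum}
Under Assumptions~\ref{a:smooth}--\ref{a:align}, the iteration~\eqref{eq:egn}--\eqref{eq:rates} satisfies
$S:=\sum_{t\ge0}\alpha_t\EE G_t^2<\infty$.
\end{lemma}

\begin{proof}
By~\eqref{eq:taylor}, Assumption~\ref{a:align} and~\eqref{eq:moment},
\[
\EE\LN(\w_{t+1})\le\EE\LN(\w_t)
-\Big(\frac{3}{5\lambda}-\frac{L_1\alpha_t}{2\lambda^2}\Big)\alpha_t\EE G_t^2
+\frac{L_1\sigma_b^2}{2\lambda^2}\alpha_t^2.
\]
Let $t_0$ be the first index with $\alpha_{t_0}\le3\lambda/(5L_1)$. For $t\ge t_0$ the bracket is at least $3/(10\lambda)$, and summing gives
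\begin{equation}\label{eq:sum}
\sum_{t\ge t_0}\alpha_t\EE G_t^2\le\frac{10\lambda}{3}
\Big(\EE\LN(\w_{t_0})-\LN^*+\frac{L_1\sigma_b^2}{2\lambda^2}\sum_{t\ge t_0}\alpha_t^2\Big)<\infty.
\end{equation}
The finitely many earlier terms are finite.
\end{proof}

We then telescope the gradient.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:smooth}--\ref{a:align}, the iteration~\eqref{eq:egn}--\eqref{eq:rates} satisfies
\begin{equation}\label{eq:main}
\lim_{T\to\infty}\EE\Big[\sup_{s\ge T}\|\nabla\LN(\w_s)\|^2\Big]=0.
\end{equation}
In particular, $\nabla\LN(\w_T)\to0$ in mean square and almost surely. Moreover, if $\bb z_T$ is chosen from $\w_0,\dots,\w_{T-1}$ by an independent uniform index, then
\begin{equation}\label{eq:rate}
\EE\|\nabla\LN(\bb z_T)\|^2\le\frac{S}{\alpha_0T^{1-a}}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $\eps>0$. By Lemma~\ref{lem:sum}, $\sum_t\alpha_tG_t^2<\infty$ almost surely. Since $\sum_t\alpha_t=\infty$, on this event every $s$ has a first index $n\ge s$ with $G_n\le\eps$. The Lipschitz bound gives
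\[
G_t^2-G_{t+1}^2\le2G_t(G_t-G_{t+1})\le2L_1\alpha_tG_t\|\bb d_t\|.
\]
Sum this over $s\le t<n$, where $G_t>\eps$, and then extend the sum by nonnegative terms. For all $s\ge T$ we get
\begin{equation}\label{eq:path}
G_s^2\le\eps^2+2L_1\sum_{t\ge T}\alpha_tG_t\|\bb d_t\|\,\mathbf 1_{\{G_t>\eps\}}.
\end{equation}
The right-hand side involves neither $s$ nor $n$. On the event $\{G_t>\eps\}$, which is determined by $\w_t$, Jensen's inequality and~\eqref{eq:moment} give
$\EE_t\|\bb d_t\|\le(G_t+\sigma_b)/\lambda\le(1+\sigma_b/\eps)G_t/\lambda$.
Taking the supremum over $s$ in~\eqref{eq:path}, and then expectations term by term,
\begin{equation}\label{eq:max}
\EE\Big[\sup_{s\ge T}G_s^2\Big]\le\eps^2+\frac{2L_1}{\lambda}\Big(1+\frac{\sigma_b}{\eps}\Big)\sum_{t\ge T}\alpha_t\EE G_t^2.
\end{equation}
The last sum is a tail of the convergent series $S$. Letting $T\to\infty$ and then $\eps\to0$ proves~\eqref{eq:main}.

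The supremum is nonincreasing in $T$ and its limit has mean zero, so $G_T\to0$ almost surely. Finally, $\alpha_t\ge\alpha_0T^{-a}$ for $t<T$, so $\frac1T\sum_{t<T}\EE G_t^2\le S/(\alpha_0T^{1-a})$, which is~\eqref{eq:rate}.
\end{proof}

\subsection{Comparison to Existing Proofs}

\paragraph{What is removed}
The noise need not be absolutely summable over a whole run, which is why the proofs in~\cite{orabona,ly} obtain cancellation from a martingale. Inequality~\eqref{eq:path} counts only the steps with $G_t>\eps$, and on these the triangle inequality suffices. The random index $n$ disappears before any expectation is taken, so no optional stopping is involved. We never introduce a filtration and condition only on $\w_t$.

Because~\eqref{eq:max} bounds the quantity of interest directly, the two index sequences and the contradiction of~\cite{lm,wang} are also unnecessary. So is a separate argument for each mode of convergence.

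\paragraph{Constants}
If $\alpha_0\le3\lambda/(5L_1)$, then $t_0=0$ and~\eqref{eq:sum} makes~\eqref{eq:rate} explicit, with the same $1/b$ scaling of the noise as in~\cite{egn}. This is the bound displayed inside the original proof, with two corrections that do not affect the statement of the theorem.

First, the factor $2$ there becomes $10\lambda/3$. Some dependence on $\lambda$ is unavoidable, because the iterates stop moving as $\lambda\to\infty$. Second, we use $\|\bb B_t\|\le1/\lambda$ in place of $\|\bb B_t\|\le b/(b\lambda+\underline\kappa\,\underline\sigma^2)$, where $\underline\kappa$ and $\underline\sigma$ are lower bounds on $\bb Q_t$ and $\|\bb J_t\|$. Indeed, $\|\bb B_t\|=1/\lambda$ whenever $\bb J_t$ has more columns than rows.

\subsection{Limitations}

\paragraph{Extent of the simplification}
The random-iterate bound~\eqref{eq:rate} needs only Lemma~\ref{lem:sum} and the last sentence of the proof. That part is the standard argument in compact form, and we have no essentially simpler one. Our gain over the literature is the passage to the last iterate, for which we obtain no explicit rate in $T$.

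\paragraph{Scope}
Like the original theorem, Theorem~\ref{thm:main} concerns fixed damping and prescribed learning rates without momentum. It also inherits Assumption~\ref{a:align}, which can fail even for linear regression.

\section{Conclusion}

Convergence of EGN follows from telescoping the loss and then telescoping the squared gradient norm above a threshold. The Gauss-Newton structure enters only through Assumption~\ref{a:align} and the moment bound~\eqref{eq:moment}. The proof therefore applies, with other constants, to any direction satisfying two bounds of this form, including that of plain stochastic gradient descent.

\appendix

\section{The Alignment Assumption Cannot Be Omitted}\label{apx}

Computing the preconditioner and the gradient on one batch is known to bias the step; see, e.g.,~\cite{nayak}. The following example shows that this bias can prevent convergence. It is not used in the proof above.

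\paragraph{Claim}
There is a least-squares problem satisfying Assumptions~5.1--5.3 of~\cite{egn} for which $\EE G_t\ge15/13$ for all $t$, under every schedule~\eqref{eq:rates} with $\alpha_0<1$.

\begin{proof}
Take $\Phi(x;w)=xw$, $\ell(y,z)=\frac12(z-y)^2$ and $b=\lambda=1$. At each step draw $(x,y)$ independently and uniformly from $\{(1,2),(2,-1)\}$. Then $\LN(w)=\frac54(w^2+1)$, $Q_t=1$ and $J_t\in\{1,2\}$. The gradient $g_t$ is $w_t-2$ or $4w_t+2$, and the corresponding direction is
\[
d_t=-\tfrac12(w_t-2)\qquad\text{or}\qquad d_t=-\tfrac45\big(w_t+\tfrac12\big).
\]
Start at $w_0=6/13$. Each $w_{t+1}$ is a convex combination of $w_t$ and either $2$ or $-\frac12$, so the iterates stay in $[-\frac12,2]$. Hence $|g_t-\LN'(w_t)|=|\frac32w_t+2|\le5$ at every iteration, and the three assumptions hold.

However, $\EE_td_t=-(13w_t-6)/20$, so $\EE w_t=6/13$ for all $t$ by induction. Therefore $\EE G_t\ge\frac52\EE w_t=15/13$.
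\end{proof}

\end{document}
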